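# A short approach to the dynamic robust 1-center location problems on tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a tree with $n$ vertices whose vertex weights, of arbitrary sign, and positive edge lengths are linear functions of one parameter ranging over an interval. Seyyedi Ghomi and Baroughi showed that a vertex of minimum maximum regret can be found in $O(n^3)$ time. We give a short, self-contained proof of this theorem, based on one concavity observation and a merge of sorted lists. A separate argument lowers the time to $O(n^2\log n)$. We also match or improve their bounds for the other three dynamic problems. Running times count real operations at unit cost, including square roots and, when the facility may lie inside an edge, roots of polynomials of bounded degree.

**Keywords** Minmax regret · Robust optimization · Center problem · Tree network

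**Mathematics Subject Classification** 90C27 · 90C17

## 1 Introduction

The 1-center location problem asks for a site whose largest weighted distance to the customers is as small as possible. When the data are uncertain, the site is usually judged by its worst cost (the minmax criterion) or by its worst excess over the optimal cost (the minmax regret criterion).

For exact data on a tree, Kariv and Hakimi (1979) gave an $O(n\log n)$ time algorithm and Megiddo (1983) gave a linear one. For weights and lengths varying independently in intervals, Averbakh and Berman (2000) solved the minmax regret problem in $O(n^6)$ time, and Burkard and Dollani (2002) improved this to $O(n^3\log n)$. Data depending on a single parameter were studied for the median problem by Erkut and Tansel (1992) and by Vairaktarakis and Kouvelis (1999).

Seyyedi Ghomi and Baroughi (2022) treated the center problem with such dynamic data. Their Theorem 4.5, which we call the main theorem, solves the vertex problem under minmax regret in $O(n^3)$ time. Their proof quotes three results on upper envelopes from Davenport–Schinzel theory. It then subtracts two envelopes by means of a four-case lemma and an eight-step algorithm. We know of no later proof.

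We keep their plan of comparing the cost functions of the vertices in pairs, but we need neither the quoted theory nor the case analysis. If quadratics are inserted in decreasing order of their $t^2$-coefficients, each new one overwrites a single interval of the envelope. This fact bounds the size of the envelope and constructs it at the same time. The whole proof of the main theorem is Lemma 4.1 and Theorem 4.2, and it quotes no result.

The other results are not needed for that proof. The table lists all our bounds, under the assumptions of Sects. 2 and 5. We do not consider discrete sets of scenarios.

| Problem | Seyyedi Ghomi and Baroughi | This paper |
|---|---|---|
| vertex, minmax | $O(n^2\log n)$ | $O(n^2)$ |
| vertex, minmax regret | $O(n^3)$ | $O(n^3)$, refined to $O(n^2\log n)$ |
| absolute, minmax | $O(n^3)$ | $O(n^2)$ |
| absolute, minmax regret | $O(n^5)$ | $O(n^5)$ |

The ingredients have earlier sources. The bound $2n-1$ in Lemma 4.1 is due to Davenport and Schinzel (1965). The idea that the narrowest parabola adds only one arc is familiar from the beach line in Fortune's sweep algorithm (de Berg et al. 2008, Chap. 7). Theorem 4.4 combines the divide-and-conquer construction of envelopes (Atallah 1985) with the centroid search of Kariv and Hakimi (1979). Lemma 5.1 is the prune-and-search method of Megiddo (1983), and the balance points in Lemma 6.1 are those of Dearing and Francis (1974).

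Section 2 fixes the notation. Sections 3 and 4 treat the vertex problems, Sects. 5 and 6 treat the absolute problems, and Sect. 7 concludes.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $V=\{v_1,\dots,v_n\}$ and $n\ge2$. For $t\in[l,u]$, vertex $v_i$ has weight $w_i(t)=a_it+b_i$, of any sign, and edge $e$ has length $l_e(t)=a_et+b_e>0$. We assume $l<u$, since a single scenario can be represented by constant data on $[0,1]$. Write $d^t$ for the distance at time $t$, and put

$$f(x,t)=\max_{1\le i\le n}w_i(t)\,d^t(x,v_i),\qquad g(t)=\min_{y\in V}f(y,t).$$

The vertex problem under the minmax criterion is to minimize $\max_t f(x,t)$ over $x\in V$. Here and below, $t$ ranges over $[l,u]$. Under the minmax regret criterion, the function to be minimized is

$$R(x)=\max_t\bigl(f(x,t)-g(t)\bigr)=\max_{y\in V}\,\max_t\bigl(f(x,t)-f(y,t)\bigr).\tag{1}$$

A *quadratic* means a polynomial in $t$ of degree at most two. Paths in a tree are unique, so $d^t(x,v_i)$ is linear in $t$ and $w_i(t)d^t(x,v_i)$ is a quadratic. One traversal of $T$ from each vertex gives all $n^2$ of these quadratics in $O(n^2)$ time.

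Arithmetic operations, comparisons and square roots take unit time. In particular, a quadratic is maximized on a closed interval in constant time, by inspecting the two endpoints and the stationary point if it lies between them.

## 3 Dynamic robust vertex 1-center location problem with minmax criterion

**Lemma 3.1** *The vertex problem under the minmax criterion can be solved in $O(n^2)$ time.*

*Proof* We have $\max_t f(x,t)=\max_i\max_t w_i(t)d^t(x,v_i)$. It therefore suffices to maximize each of the $n^2$ quadratics on $[l,u]$. □

## 4 Dynamic robust vertex 1-center location problem with minmax regret criterion

A *list* with $m$ pieces for a function $F$ consists of cut points $l=\tau_0<\dots<\tau_m=u$ and quadratics $p_1,\dots,p_m$ such that $F=p_r$ on $[\tau_{r-1},\tau_r]$ for each $r$.

**Lemma 4.1** *The maximum of $n$ quadratics has a list with at most $2n-1$ pieces, which can be found in $O(n^2)$ time.*

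*Proof* Number the quadratics $q_1,\dots,q_n$ so that their $t^2$-coefficients are nonincreasing, and let $F_k=\max\{q_1,\dots,q_k\}$. For $j<k$ the difference $q_k-q_j$ is concave, so it is nonnegative on a closed interval, possibly empty. Hence

$$I_k=\bigcap_{j<k}\{t\in[l,u]:q_k(t)\ge q_j(t)\}$$

is also a closed interval, and it is found in $O(k)$ time. We have $F_k=q_k$ on $I_k$ and $F_k=F_{k-1}$ elsewhere. So a list for $F_k$ is obtained from one for $F_{k-1}$ by writing $q_k$ over $I_k$; nothing changes if $I_k$ is empty or a point. This adds at most two cut points and takes $O(k)$ time. Starting from the single piece of $F_1$, we obtain the claim. □

**Algorithm 1**

1. For each $x\in V$, compute a list for $f(x,\cdot)$ by Lemma 4.1.
2. For each $x,y\in V$, merge the cut points of their two lists, and maximize $f(x,t)-f(y,t)$ between each two consecutive points.
3. Let $R(x)$ be the largest value found for $x$, and return a vertex that minimizes it.

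**Theorem 4.2** (Main theorem) *Algorithm 1 solves the vertex problem under the minmax regret criterion in $O(n^3)$ time.*

*Proof* The algorithm evaluates (1), so it is correct. Step 1 takes $O(n^2)$ time per vertex. In Step 2, merging two sorted lists takes $O(n)$ time and cuts $[l,u]$ into fewer than $4n$ intervals. On each of them $f(x,t)-f(y,t)$ is one known quadratic, which is maximized in constant time. Thus each of the $n^2$ pairs costs $O(n)$ time. □

This completes the proof of the main theorem. It makes no assumption on signs, general position, or the way in which the two sets of cut points interleave.

**Example 4.3** The stationary points in Step 2 cannot be omitted. Take one edge of length $3-t$, with $w_1(t)=t+1$, $w_2(t)=2$ and $t\in[0,5/2]$. Both lists have one piece, and $f(v_2,t)-f(v_1,t)=(t-1)(3-t)$. The optimal regret $R(v_2)=1$ is attained only at $t=2$, while $R(v_1)=3$.

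Algorithm 1 uses the tree only to produce the quadratics. By using it again, we can avoid most of the pairs.

**Theorem 4.4** *The vertex problem under the minmax regret criterion can be solved in $O(n^2\log n)$ time.*

*Proof* We first speed up Step 1. To find a list for the maximum of $m$ quadratics, split them into two halves and recurse. Merge the two resulting lists, and on each interval take the larger of the two quadratics, which needs at most two more cuts. Then fuse adjacent pieces that carry the same quadratic. Every remaining cut point belongs to every list for this function, so at most $2m-1$ pieces remain by Lemma 4.1. The recursion takes $O(m\log m)$ time, and Step 1 takes $O(n^2\log n)$ time in all.

To *test* a vertex $x$, run Step 2 for this $x$ and all $y$. In $O(n^2)$ time this gives $R(x)$ and a time $t$ with $R(x)=f(x,t)-g(t)$. At every vertex $f\ge0$, because the vertex contributes the term $0$ itself. So if $f(x,t)=0$, then $R(x)\le 0$, and $x$ is optimal because regrets are nonnegative.

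Otherwise $f(x,t)=w_i(t)d^t(x,v_i)$ for some $v_i\ne x$ with $w_i(t)>0$. Let $C$ be the component of $T-x$ containing $v_i$. For a vertex $z\notin C$, the path from $z$ to $v_i$ passes through $x$. Therefore

$$R(z)\ge w_i(t)d^t(z,v_i)-g(t)\ge w_i(t)d^t(x,v_i)-g(t)=R(x).$$

Start with $U=T$. Test a centroid $x$ of $U$, that is, a vertex whose removal leaves components with at most $|U|/2$ vertices; one is found in linear time from subtree sizes. Replace $U$ by $U\cap C$. This is a subtree avoiding $x$, so it has at most half as many vertices, and no discarded vertex is better than $x$. After $O(\log n)$ tests $U$ is empty, and the best tested vertex is optimal. □

## 5 Dynamic robust absolute 1-center location problem with minmax criterion

The facility may now be any point $x$ of an edge $e=(y,y')$. As in Seyyedi Ghomi and Baroughi (2022), it keeps a fixed relative position $\lambda\in[0,1]$ on $e$ as $t$ varies. Thus $f(x,t)=\max_i q_i(\lambda,t)$, where

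$$q_i(\lambda,t)=w_i(t)\bigl((1-\lambda)d^t(y,v_i)+\lambda\, d^t(y',v_i)\bigr)$$

is linear in $\lambda$.

We call a set or function *simple* if it is defined by a first-order formula over the reals whose length and degrees are bounded by an absolute constant. By quantifier elimination (Tarski 1951), a simple subset of the line is a union of boundedly many intervals and points, whose endpoints are roots of polynomials of bounded degree. In this section and the next, finding such roots takes unit time. Evaluating, comparing, differentiating or minimizing simple functions then takes constant time.

**Lemma 5.1** *The maximum $\Phi$ of $M$ simple, continuous, convex functions on $[0,1]$ can be minimized in $O(M)$ time.*

*Proof* We maintain a closed interval $K$ containing a minimizer, and a subfamily whose maximum equals $\Phi$ on $K$. Group the current functions into $P$ pairs, leaving at most one over. For a pair $\varphi,\psi$, the set $\{\varphi\ge\psi\}$ has at most $c$ boundary points, where $c\ge1$ is an absolute constant. Collect, with multiplicity, all such points interior to $K$.

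Find their median $\mu$ by linear-time selection (Blum et al. 1973), and compute the one-sided derivatives of $\Phi$ at $\mu$. By convexity, these show either that $\mu$ is a minimizer or on which side of $\mu$ one lies. Shrinking $K$ to that side at least halves the number of collected points interior to $K$.

After at most $\lceil\log_2 2c\rceil$ such steps, at most $P/2$ points remain. So in at least half of the pairs one function dominates the other throughout $K$, and we delete the smaller one. A constant fraction of the functions is thus removed in time linear in their number. Repeat until one function remains, and minimize it on $K$. The running times form a geometric series. □

**Theorem 5.2** *The absolute problem $\min_{x\in T}\max_t f(x,t)$ can be solved in $O(n^2)$ time.*

*Proof* On each edge, apply Lemma 5.1 to the $n$ functions $\lambda\mapsto\max_t q_i(\lambda,t)$. They are simple, and they are convex and continuous as maxima of linear functions with bounded slopes. Take the best of the $n-1$ results. □

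## 6 Dynamic robust absolute 1-center location problem with minmax regret criterion

Let $\tilde g(t)=\min_{z\in T}f(z,t)$. The problem is to minimize $\max_t\bigl(f(x,t)-\tilde g(t)\bigr)$ over $x\in T$.

**Lemma 6.1** *In $O(n^3\log n)$ time one can find a family $H$ of $O(n^3)$ pairs $(J,h)$, where $J\subseteq[l,u]$ is an interval or a point and $h$ is a bounded simple function on $J$, such that for every $t\in[l,u]$,*

$$\tilde g(t)=\min\{h(t):(J,h)\in H,\ t\in J\}.$$

*Proof* Put into $H$ the $O(n^2)$ pieces of the functions $f(y,\cdot)$, $y\in V$, given by Lemma 4.1.

Next, write $w_i=w_i(t)$ and $d_{ij}=d^t(v_i,v_j)$. For $i\ne j$ and $w_iw_j>0$, let $z_{ij}$ be the point of the path from $v_i$ to $v_j$ at distance $\sigma=w_jd_{ij}/(w_i+w_j)$ from $v_i$. It is the only point of that path with equal weighted distances to both ends, and their common value is $h_{ij}=w_i\sigma$. Its distance to $v_k$ is $\max\{d_{ik}-\sigma,\ d_{jk}-d_{ij}+\sigma\}$. Hence $f(z_{ij},t)=h_{ij}$ exactly when

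$$w_k\max\{d_{ik}-\sigma,\ d_{jk}-d_{ij}+\sigma\}\le h_{ij}\qquad(k=1,\dots,n).$$

The times satisfying $w_iw_j>0$ and these $n$ simple conditions form $O(n)$ intervals or points $J$, found by sorting in $O(n\log n)$ time. Add all these pairs $(J,h_{ij})$ to $H$. The function $h_{ij}$ is bounded because $0<\sigma<d_{ij}$.

Each $h(t)$ is a value of $f(\cdot,t)$, so $h(t)\ge\tilde g(t)$. Fix $t$. If some vertex is optimal at time $t$, one of its pieces gives equality. Otherwise, take an optimal point $z$ inside an edge. Then $f(z,t)\ne0$, for otherwise all weights would be nonpositive, and every vertex would have cost $0$ and be optimal.

The terms attaining the maximum at $z$ therefore have nonzero weights of the same sign, and nonzero slopes along the edge. Since $z$ is a minimizer, two of them, say $i$ and $j$, have slopes of opposite signs. So $v_i$ and $v_j$ lie on opposite sides of $z$. It follows that $z=z_{ij}$ and $\tilde g(t)=f(z_{ij},t)=h_{ij}(t)$, as required. □

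**Theorem 6.2** *The absolute problem under the minmax regret criterion can be solved in $O(n^5)$ time.*

*Proof* By Lemma 6.1, the maximum regret at position $\lambda$ of a given edge is

$$\max_{1\le i\le n}\ \max_{(J,h)\in H}\ \sup_{t\in J}\bigl(q_i(\lambda,t)-h(t)\bigr).$$

Each of these $O(n^4)$ suprema is a simple function of $\lambda$. It is convex and continuous, being a finite-valued supremum of linear functions with bounded slopes. Apply Lemma 5.1 on each of the $n-1$ edges, and take the best result. □

## 7 Conclusion

For trees with linear weights and positive linear lengths, the $O(n^3)$ bound for the minmax regret vertex center follows from inserting quadratics in order of their $t^2$-coefficients and merging the resulting lists. A centroid search, together with a faster construction of the lists, reduces the time to $O(n^2\log n)$. In the stated models of computation, the two minmax problems take $O(n^2)$ time and the absolute regret problem takes $O(n^5)$ time, for weights of any sign. We leave open whether the vertex regret problem can be solved in subquadratic time.
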